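# On the complexity of credal networks with implication axioms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A credal network can be specified by probabilistic assessments, logical definitions and logical implications. We determine the complexity of inference in such networks when implications are interpreted under the Markov condition and their bodies may be arbitrarily long. Suppose that conjunction is the only connective and that query and evidence are positive. Then upper probabilities can be computed in polynomial time, while deciding whether a lower probability is below a threshold is NEXP-complete. With two implications it is already NEXP-hard to tell a lower probability near zero from one near one. Lower probabilities are therefore harder than upper probabilities, with no complexity-theoretic assumption. For exact inference, the separation also holds in a single fixed relational network. We classify every finite set of connectives without dummy arguments: inference is polynomial, $\mathsf{NP}^{\mathsf{PP}}$-complete or NEXP-complete. Finally, with all connectives and point-valued assessments, $k$ implications with nested parent sets give a problem complete for level $k+1$ of the counting hierarchy.

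*Keywords:* Credal networks; Implication axioms; Lower and upper probabilities; Complexity theory

## 1. Introduction

A credal network describes a set of probability distributions by a directed acyclic graph and local constraints. When the constraints are tables, inference is $\mathsf{NP}^{\mathsf{PP}}$-complete [11]. Cozman and Mauá [5] proposed to write the constraints in a logical language, and asked how the language governs the cost of inference.

Their framework includes *implication axioms* such as $X\Leftarrow Y_1\wedge\dots\wedge Y_m$. This is a natural source of imprecision: an expert gives a sufficient condition for $X$ and says nothing about the other cases. They also point out that, without negation, a lower probability may not be expressible as an upper one, and they ask whether it could then be harder to compute [5, Section 6].

We show that with implication axioms it is provably harder. For conjunctive networks with positive query and evidence, upper probabilities have a product formula (Theorem 3). Lower probabilities are NEXP-hard even to approximate (Theorem 5), so the time hierarchy theorem rules out a polynomial algorithm. We then classify all propositional languages given by finitely many connectives without dummy arguments (Theorem 7), find the exact cost of nested implications (Theorem 8), and obtain the separation for exact inference in one fixed relational network (Theorem 9).

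These results also correct a published one. Theorem 8 of [5] states that propositional inference with implication axioms is $\mathsf{NP}^{\mathsf{PP}}$-complete. The membership claim is true when each implication has boundedly many parents. In general it is false unless $\mathsf{NP}^{\mathsf{PP}}=\mathsf{NEXP}$.

Section 2 collects background. Section 3 treats conjunctive networks, Section 4 other propositional languages, and Section 5 relational ones. Section 6 concludes.

## 2. Background: implication axioms, policies, and some complexity theory

### 2.1. Credal networks

We use the framework of [5, Sections 3.2 and 3.6]. The nodes of a directed acyclic graph are binary variables. Each root $X$ has an assessment $\mathbb P(X=1)\in[\alpha_X,\beta_X]$ with rational endpoints. It is *fair* if both endpoints are $1/2$. Every other node has either a *definition axiom* $X\Leftrightarrow\phi$ or an *implication axiom* $X\Leftarrow\phi$. The parents $\mathrm{pa}(X)$ are the variables occurring in the *body* $\phi$. A node with an implication axiom is a *head*.

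The semantics is the convex hull of all distributions that satisfy the assessments, the axioms and the Markov condition. A query $Q$ is an assignment to one node, and evidence $\mathbf E$ is a set of assignments. They are *positive* if they only assign the value 1; we then identify them with their nodes. The lower and upper probabilities $\underline{\mathbb P}(Q|\mathbf E)$ and $\overline{\mathbb P}(Q|\mathbf E)$ are the infimum and supremum over distributions with $\mathbb P(\mathbf E)>0$.

Let $\Gamma$ be a set of connectives. An input consists of a network with bodies built from $\Gamma$, a query, evidence, and a rational $\gamma$.

- $\mathsf{UP}(\Gamma)$ asks whether $\overline{\mathbb P}(\mathbf E)>0$ and $\overline{\mathbb P}(Q|\mathbf E)>\gamma$.
- $\mathsf{LOW}(\Gamma)$ asks whether $\overline{\mathbb P}(\mathbf E)>0$ and $\underline{\mathbb P}(Q|\mathbf E)<\gamma$.

These problems are equivalent, by flipping the query and replacing $\gamma$ with $1-\gamma$. Their restrictions to positive query and evidence are $\mathsf{UP}^+(\Gamma)$ and $\mathsf{LOW}^+(\Gamma)$.

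### 2.2. Policies

A *policy* gives each head a Boolean function of its parents that equals 1 wherever the body holds. Under a policy, the roots determine all nodes.

**Lemma 1.** *If $\overline{\mathbb P}(\mathbf E)>0$, each of $\underline{\mathbb P}(Q|\mathbf E)$ and $\overline{\mathbb P}(Q|\mathbf E)$ is attained by a policy and a choice of interval endpoints. For finite $\Gamma$, both $\mathsf{UP}(\Gamma)$ and $\mathsf{LOW}(\Gamma)$ are in NEXP.*

**Proof.** The Markov condition is equivalent to factorization along the graph. The free parameters are the root probabilities and one number $\mathbb P(X=1|\pi)\in[0,1]$ for each head $X$ and each parent configuration $\pi$ that falsifies its body. They range over a box.

For every $\gamma$, the quantity $\mathbb P(Q,\mathbf E)-\gamma\mathbb P(\mathbf E)$ is linear in $\mathbb P$ and affine in each parameter. So if it is positive (or negative) somewhere in the convex hull, it is positive (or negative) at a corner of the box. There are finitely many corners, which proves the first claim. For the second, guess a corner and sum over all assignments to the roots. □

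**Example 2.** Take fair roots $Y_1,Y_2$ and $X\Leftarrow Y_1\wedge Y_2$. The policy $X=Y_1\wedge Y_2$ gives $\mathbb P(Y_1|X)=1$, and the policy $X=1$ gives $1/2$. The membership proof of [5, Theorem 8] guesses one bit per implication, so it considers only these two policies. But $X=\neg Y_1\vee Y_2$ also satisfies the axiom and the Markov condition, and it gives $\mathbb P(Y_1|X)=1/3$. □

### 2.3. Complexity theory

Reductions are polynomial-time and many-one. We use the following results.

**(F1)** Every $\mathcal L\in\mathsf{NEXP}$ has a probabilistic polynomial-time oracle machine with these properties. If $x\in\mathcal L$, some oracle makes it accept with probability 1. Otherwise, every oracle makes it accept with probability at most $1/2$ [2].

**(F2)** Given a formula $\phi(\mathbf x,\mathbf y)$, it is $\mathsf{NP}^{\mathsf{PP}}$-complete to decide whether some $\mathbf x$ makes $\phi$ true for more than half of all $\mathbf y$ [10]. If maximized and uniformly random variables alternate without bound, deciding whether the optimal probability of $\phi$ exceeds $1/2$ is PSPACE-complete [13].

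**(F3)** The counting hierarchy has levels $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{j+1}\mathsf P=\mathsf{PP}^{\mathsf C_j\mathsf P}$. A language is in $\mathsf C_{j+1}\mathsf P$ iff, for some $\mathcal L'\in\mathsf C_j\mathsf P$, it consists of those $x$ with $(x,y)\in\mathcal L'$ for more than half of the strings $y$ of a given polynomial length [17]. Each level is closed under complement and, by the relativized theorem of [3], under intersection.

**(F4)** GapP is the class of differences of #P functions. It is closed under subtraction and under sums over strings of polynomial length. PP consists of the sets on which a GapP function is positive. These facts relativize [8].

We also need a standard encoding of circuits by independent sets. Take a circuit with $g$ gates, inputs included, whose other gates have fan-in one or two. A *label* is a gate together with values for it and its immediate predecessors that respect its operation. Thus an input has two labels, and every gate has at least two. Two labels *clash* if they give different values to some gate. A clash-free set has at most one label per gate. The clash-free sets of size $g$ correspond bijectively to the evaluations of the circuit.

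## 3. The complexity of conjunctive networks

### 3.1. Upper probabilities

Conjunctive definitions with positive query and evidence admit polynomial inference [5, Theorem 5]. For upper probabilities, this survives the addition of implications.

**Theorem 3.** $\mathsf{UP}^+(\wedge)$ *can be solved in polynomial time.*

**Proof.** Define a set of roots $\mathrm{rt}(Y)$ for each node $Y$. It is $\{Y\}$ for a root, empty for a head, and the union of the parents' sets for a defined node. If $Y=1$, all roots in $\mathrm{rt}(Y)$ equal 1. The converse holds when all heads equal 1.

Call $Y$ *dead* if $\mathrm{rt}(Y)$ contains a root $X$ with $\beta_X=0$. Dead nodes are almost surely 0. If $\mathbf E$ contains one, answer NO. Otherwise, let $\mathbf S$ consist of $\mathbf E$ and all nodes with a directed path to $\mathbf E$ that contains no dead node. We claim that $\overline{\mathbb P}(\mathbf E)>0$ and

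$$\overline{\mathbb P}(Q|\mathbf E)=\prod_{X\in\mathrm{rt}(Q)\setminus\mathbf S}\beta_X. \tag{1}$$

Under any policy, $\mathbf E$ is almost surely a function of the roots in $\mathbf S$. The other roots are independent of $\mathbf E$, so the product is an upper bound.

To attain it, give every root its upper probability. Let each head in $\mathbf S$ be the conjunction of its non-dead parents, and set all other heads to 1. Then $\mathbf E$ holds iff all roots in $\mathbf S$ equal 1, which has positive probability. On this event all heads equal 1, so $Q$ holds iff all roots in $\mathrm{rt}(Q)\setminus\mathbf S$ equal 1. □

### 3.2. Lower probabilities

For $K\subseteq\{0,1\}^n\times\{0,1\}^n$, let $\iota(K)$ be the largest size of a set $I$ with $(I\times I)\cap K=\emptyset$. The next lemma is the construction of Feige et al. [7], applied to (F1).

**Lemma 4.** *Let $\mathcal L\in\mathsf{NEXP}$. From $x$ and a unary integer $\ell$, one can compute in polynomial time a circuit for a relation $K$ and an integer $a\ge2^\ell$, such that $\iota(K)=a$ if $x\in\mathcal L$ and $\iota(K)\le a2^{-\ell}$ otherwise.*

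**Proof.** Repeat the machine of (F1) $\ell$ times. Pad it to use exactly $r\ge\ell$ random bits and exactly $d$ queries. A string of $n=r+d$ bits then describes a run. Put a pair of runs in $K$ if either run rejects, or if together they contain two different answers to the same query.

Now $I\times I$ misses $K$ iff the runs in $I$ all accept and agree with one oracle. So $\iota(K)$ equals $a=2^r$ times the maximum acceptance probability. □

**Theorem 5.** $\mathsf{LOW}^+(\wedge)$ *is NEXP-complete. Moreover, let $\mathcal L\in\mathsf{NEXP}$. From $x$ and a unary integer $k$, one can build in polynomial time a conjunctive network with point-valued assessments, a root $Q$, and exactly two heads $X_1,X_2$, such that for $\mathbf E=\{X_1=1,X_2=1\}$,*

$$\underline{\mathbb P}(Q|\mathbf E)\le2^{-k}\ \text{ if }x\in\mathcal L,\qquad \underline{\mathbb P}(Q|\mathbf E)\ge1-2^{-k}\ \text{ if }x\notin\mathcal L.$$

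The idea is to let the two heads observe slightly noisy copies of one random string. Each head selects the observations that it accepts. The axioms force some probability onto $Q\wedge\mathbf E$, so the heads can make $Q$ unlikely only by accepting many strings. However, accepting a pair in $K$ is overwhelming evidence for $Q$. The best the heads can do is to agree on a large set $I$ with $I\times I$ disjoint from $K$.

**Proof.** Membership is in Lemma 1. To prove hardness, take $K$ and $a$ from Lemma 4 with $\ell=2k+3$, and write $\iota=\iota(K)$.

*A monotone encoding.* A *word* is a sequence of $n$ pairs of bits. It is *proper* if every pair is 01 or 10, in which case it encodes an $n$-bit string. It is *deficient* if some pair is 00. Let $D$ contain a pair of words if one of them is deficient, or if both are proper and encode a member of $K$. Changing a 1 to a 0 preserves membership in $D$.

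Take a circuit for $D$ with $g$ gates, and discard the labels that give its output the value 0. Let $M$ be the number of remaining labels. As $D$ is nonempty, $M\ge g$. Set

$$N=20(M+n^2),\qquad p=2^{-3n-1},\qquad \sigma=p^n(1-p)^n,$$

$$\mu_0=(p\,4^{-N})^{2n},\qquad \zeta=2^{-N^2},\qquad \theta=2^{-g}\zeta^{M-g}.$$

Since $\sigma\ge2^{-5n^2}$ and $\mu_0\ge2^{-8n^2-4nN}$, we have

$$4n2^{-N}\le\sigma/2,\qquad 4^M\zeta\le\mu_0\sigma/6. \tag{2}$$

*The observations.* For $i\le2n$, let $W_i$ be the conjunction of $3n+1$ fresh fair roots. The word $\mathbf W$ takes each proper value with probability $\sigma$. A word that is neither proper nor deficient has at least $n+1$ ones. Such words therefore have total probability at most $4^np^{n+1}\le\sigma/2$.

For $j\le N$, take fair roots $R_{ij},S_{ij}$ and define

$$U_{ij}\Leftrightarrow W_i\wedge R_{ij},\qquad V_{ij}\Leftrightarrow W_i\wedge S_{ij}.$$

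Let $\mu$ be the distribution of $(\mathbf U,\mathbf V)$. By considering the case where all $W_i$ equal 1, we see that $\mu(u,v)\ge\mu_0$ for all $u,v$. Decode an array $u$ to the word $\hat u$ with $\hat u_i=\max_j u_{ij}$. This decoding is used only in the analysis. Given any value of $\mathbf W$, we have $\hat{\mathbf U}=\hat{\mathbf V}=\mathbf W$ except with probability at most $4n2^{-N}$.

*The alarms.* Introduce the root $Q$, whose probability we choose last. For each label $\lambda$, introduce $N^2$ fair roots $H_{\lambda j}$. Call $\lambda$ *active* if one of them equals 1. A label is thus inactive with probability $\zeta$. For all $j,j'$, define *alarm* nodes with the following bodies:

- $Q\wedge H_{\lambda j}\wedge H_{\lambda'j'}$, whenever $\lambda$ and $\lambda'$ clash;
- $Q\wedge H_{\lambda j}\wedge U_{ij'}$, where $\lambda$ is the input label giving 0 to bit $i$ of the first word;
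- $Q\wedge H_{\lambda j}\wedge V_{ij'}$, where $\lambda$ is the input label giving 0 to bit $i$ of the second word.

Let $s(u,v)$ be the probability that all alarms equal 0, given $Q=1$, $\mathbf U=u$ and $\mathbf V=v$. They all equal 0 iff the set of active labels is clash-free and contains no input label giving 0 to a bit that is 1 in $(\hat u,\hat v)$. Such a set of size $g$ exists iff $D$ has a member that is bitwise at least $(\hat u,\hat v)$, that is, iff $(\hat u,\hat v)\in D$. Hence

$$\begin{aligned}s(u,v)&\ge(1-\zeta)^g\zeta^{M-g}\ge\theta&&\text{if }(\hat u,\hat v)\in D,\\ s(u,v)&\le2^M\zeta^{M-g+1}\le4^M\zeta\theta&&\text{otherwise.}\end{aligned} \tag{3}$$

Let $c_0$ be the probability that all alarms equal 1, given $Q=1$. It is an explicit power of $1/2$. Every $U_{ij}$ and $V_{ij}$ occurs in an alarm, and so does every label, except possibly a sole remaining label of the output. Using (2),

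$$c_0\le\mu_0\zeta^{M-1}\le\mu_0\theta\,2^g\zeta\le\mu_0\theta\sigma/2.$$

Let $t\ge0$ be the largest integer such that $c=3^tc_0$ is at most $\mu_0\theta\sigma/2$. Then $t$ is polynomially bounded and $c>\mu_0\theta\sigma/6$. By (2),

$$4^M\zeta\theta\le c\le\mu_0\theta\sigma/2. \tag{4}$$

Add $t$ *booster* nodes with bodies $Q\wedge T_j$, where each $T_j$ is a fresh root of probability $3/4$. Given $Q=1$, the boosters are all 0 with probability $\kappa=4^{-t}$, and all 1 with probability $3^t\kappa$.

*The heads.* The body of $X_1$ is the conjunction of $\mathbf U$, the alarms and the boosters. The body of $X_2$ is the conjunction of $\mathbf V$.

Given a policy, let $A$ be the set of $u$ for which $X_1=1$ when all alarms and boosters are 0. Let $B$ be the set of $v$ for which $X_2=1$. The only constraint on these sets is that $B$ contains the all-ones array $\mathbf 1$. If $Q=0$, all alarms and boosters are 0. If all alarms are 1, then $\mathbf U=\mathbf V=\mathbf 1$. Therefore

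$$\mathbb P(\mathbf E|Q=0)=\mu(A\times B),\qquad \mathbb P(\mathbf E|Q=1)\ge\kappa\Big(c+\sum_{A\times B}\mu(u,v)s(u,v)\Big).$$

Equality holds when $X_1=0$ on all remaining configurations that falsify its body. By Lemma 1, the least posterior odds of $Q$ equal its prior odds times $\kappa\rho$, where

$$\rho=\min_{A\ne\emptyset,\ B\ni\mathbf 1}\ \frac{c+\sum_{A\times B}\mu(u,v)s(u,v)}{\mu(A\times B)}.$$

*Estimating $\rho$.* We claim that

$$\frac{c}{\sigma(\iota+1)}\le\rho\le\frac{4c}{\sigma\iota}, \tag{5}$$

where the upper bound is asserted for $\iota\ge1$.

For the upper bound, take $I$ of size $\iota$ with $I\times I$ disjoint from $K$. Let $A$ contain the arrays whose decoding encodes a member of $I$, and let $B=A\cup\{\mathbf 1\}$. The word $\hat{\mathbf 1}$ is neither proper nor deficient, so no pair in $A\times B$ decodes into $D$. By (3) and (4), the numerator is at most $2c$. The denominator is at least $\sigma\iota(1-4n2^{-N})\ge\sigma\iota/2$.

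For the lower bound, take any $A,B$. If some pair in $A\times B$ decodes into $D$, the ratio is at least $\mu_0\theta/2\ge c/\sigma$. (The spare factor 2 will be used in Section 5.)

Otherwise, let $I$ contain the strings whose proper word is the decoding both of a member of $A$ and of a member of $B$. Then $I\times I$ misses $K$, so $|I|\le\iota$. When $(\mathbf U,\mathbf V)\in A\times B$, either a decoding differs from $\mathbf W$, or $\mathbf W$ is neither proper nor deficient, or $\mathbf W$ encodes a member of $I$. Thus $\mu(A\times B)\le\sigma/2+\sigma/2+\sigma\iota$. This proves (5).

*The prior.* Give $Q$ the prior odds $2^{-k}\sigma a/(4\kappa c)$, a rational of polynomial length. If $x\in\mathcal L$, then $\iota=a$ and the least posterior odds are at most $2^{-k}$. If $x\notin\mathcal L$, then $\iota+1\le a2^{-2k-2}$ and they are at least $2^k$. □

**Corollary 6.** *For conjunctive networks with implication axioms and positive query and evidence, upper probabilities can be computed exactly in polynomial time. For every constant $\delta<1/2$, no deterministic polynomial-time algorithm computes lower probabilities within additive error $\delta$.*

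**Proof.** The first statement is Expression (1). An algorithm as in the second statement would give $\mathsf P=\mathsf{NEXP}$, by Theorem 5 with $2^{-k}<1/2-\delta$. This contradicts the time hierarchy theorem. □

The direction of the implication matters. An inclusion $X\Rightarrow Y_1\wedge\dots\wedge Y_m$, as used in description logics, leaves only one parent configuration free. It amounts to $X\Leftrightarrow Y_1\wedge\dots\wedge Y_m\wedge Z$ with $\mathbb P(Z=1)\in[0,1]$, and so it stays within the polynomial case of [5, Theorem 5].

## 4. The complexity of propositional languages

### 4.1. A classification by connectives

We now take any finite set of connectives. We assume that each connective has at least one argument and depends on all its arguments. Constants are always available as roots of probability 0 or 1. The identity counts both as a conjunction and as a disjunction.

**Theorem 7.** *For such a set $\Gamma$, the complexity of inference is given by the first applicable row below. All hardness results hold with point-valued assessments.*

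| Connectives in $\Gamma$ | $\mathsf{UP}^+$ | $\mathsf{LOW}^+$, $\mathsf{UP}$, $\mathsf{LOW}$ |
|---|---|---|
| all unary | in P | in P |
| all conjunctions | in P | NEXP-complete |
| all disjunctions | $\mathsf{NP}^{\mathsf{PP}}$-complete | $\mathsf{NP}^{\mathsf{PP}}$-complete |
| any other set | NEXP-complete | NEXP-complete |

**Proof.** We start with two observations. First, suppose that $\Gamma$ and the constants express one of $\wedge,\vee,\oplus$. Then they express its $m$-fold iteration by a formula of polynomial size, obtained from a balanced tree. Additional constant parents do not change the distributions a head can produce.

Second, disjunction makes $\mathsf{UP}^+$ and $\mathsf{LOW}^+$ equivalent. Add a fair root $Q'$ and a node $Y\Leftrightarrow Q\vee Q'$. Then

$$\mathbb P(Q'|\mathbf E,Y)=\frac1{1+\mathbb P(Q|\mathbf E)}, \tag{6}$$

which is strictly decreasing in $\mathbb P(Q|\mathbf E)$.

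*Unary connectives.* The graph is a forest with one root per tree. Under a policy, each node has one of four *signatures*: its values when the root is 0 and when the root is 1. A choice of signatures comes from a policy iff roots have signature $(0,1)$ and the two signatures on each edge are allowed by the child's axiom.

Dynamic programming therefore lists, for each tree, the attainable patterns of truth of its evidence and query at the two root values. There are at most 16 patterns. The trees are independent. So it suffices to check that each can give its evidence positive probability, and then to try all patterns and both endpoints in the tree of the query.

*Conjunctions.* Apply Theorems 3 and 5 and Lemma 1.

*Disjunctions.* To prove membership, note that a body is false in just one parent configuration. Guess one bit per head and one endpoint per root, and call a PP oracle.

To prove hardness, take $\phi(\mathbf x,\mathbf y)$ as in (F2), with $m\ge1$ variables in $\mathbf y$. Write it as a circuit ending in an identity gate, with $g$ gates and $M$ labels. For each label $\lambda$, take a root $H_\lambda$ of probability $\varepsilon=2^{-M-m-3}$, and call $\lambda$ *chosen* if $H_\lambda=0$. For each $x_i$ and $b\in\{0,1\}$, take a head $W_{ib}\Leftarrow Z$, where $Z$ is a root of probability 0. A policy sets these heads to arbitrary constants. The evidence asserts the following disjunctions:

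- $H_\lambda\vee H_{\lambda'}$ for clashing labels;
- $W_{i0}\vee W_{i1}$ for every $i$;
- $H_\lambda\vee W_{ib}$, where $\lambda$ is the input label $x_i=b$.

A policy with $\mathbb P(\mathbf E)>0$ selects a nonempty subcube of values of $\mathbf x$, and every such subcube can be selected. The chosen sets of size $g$ that satisfy $\mathbf E$ are equiprobable, and correspond to the pairs $(\mathbf x,\mathbf y)$ with $\mathbf x$ in the subcube. Smaller sets have total posterior probability at most $2^M\varepsilon/(1-\varepsilon)\le2^{-m-2}$.

Query $H_\lambda$ for the label $\lambda$ that gives the output the value 0. Its upper probability is within $2^{-m-2}$ of $\max_{\mathbf x}\Pr_{\mathbf y}(\phi)$. The threshold $1/2+2^{-m-1}$ gives hardness of $\mathsf{UP}^+$, and (6) gives hardness of $\mathsf{LOW}^+$.

*Any other set.* By Post's classification [15], there are seven clones containing both constants: those generated, with the constants, by $\emptyset$, $\{\neg\}$, $\{\wedge\}$, $\{\vee\}$, $\{\oplus\}$, $\{\wedge,\vee\}$ and $\{\wedge,\neg\}$. So $\Gamma$ expresses either both $\wedge$ and $\vee$, or $\oplus$. In the first case, use Theorem 5 and (6). In the second, negation is available, so it suffices to prove that $\mathsf{LOW}^+(\oplus)$ is NEXP-hard.

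Take the network of Theorem 5 with $k=2$. Under every policy, its evidence has probability at least $\eta=\kappa c\,\mathbb P(Q=1)$. Replace each of its $d$ defined nodes by a fair root. Replace the body of each head by the identically false formula $\bigoplus_{Y\in\mathrm{pa}(X_i)}(Y\oplus Y)$.

Let $\Psi$ say that all deleted definitions hold and that, for $i=1,2$, either $X_i$ or its old body holds. A new policy yields an old policy by disjunction with the old bodies, and every old policy arises in this way. For corresponding policies and each $b$,

$$\mathbb P_{\rm new}(\Psi,Q=b)=2^{-d}\,\mathbb P_{\rm old}(\mathbf E,Q=b).$$

It remains to condition on $\Psi$ using parities. Add a fair root for each of the $e$ non-input gates of a circuit for $\Psi$. Write clauses of three literals, with repetitions allowed, saying that the gates are correct and the output is 1. Under every policy, the clauses all hold with probability at least $\eta2^{-d-e}$. Let $\varepsilon$ be one tenth of this number.

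For each clause and each of the seven nonempty sets of its positions, define a node as the parity of those literals and of a fresh root of probability $\varepsilon$. The new evidence sets these nodes to 1. A satisfied clause has exactly four odd parities, so its likelihood is $(1-\varepsilon)^4\varepsilon^3$. A violated clause has likelihood $\varepsilon^7$.

Up to a common factor, the total likelihood is thus 1 when all clauses hold and at most $\varepsilon$ otherwise. So for every policy the posterior of $Q$ is within $1/10$ of the old one. The threshold $1/2$ completes the reduction. □

### 4.2. Nested implications

In Theorem 5, neither head sees the parents of the other. Call a network *nested* if the parent sets of its heads are totally ordered by inclusion. In nested networks, each implication costs one level of the counting hierarchy.

**Theorem 8.** *Restrict $\mathsf{UP}(\wedge,\neg)$ to nested networks with point-valued assessments. For each fixed $k$, the problem with at most $k$ heads is $\mathsf C_{k+1}\mathsf P$-complete. With no bound on the number of heads, it is PSPACE-complete. Hardness holds without evidence.*

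**Proof.** Let $\mathcal F_k$ be the class of functions

$$f(x)=\sum_{y_0}\max_{b_1}\sum_{y_1}\cdots\max_{b_k}\sum_{y_k}h(x,y_0,\dots,y_k,b_1,\dots,b_k), \tag{7}$$

where the $b_i$ are bits, the $y_i$ are strings of polynomial length, and $h$ is an integer-valued polynomial-time function.

By padding, $\mathcal F_k\subseteq\mathcal F_{k+1}$. Each $\mathcal F_k$ is closed under addition and under sums over polynomial-time recognizable sets of strings of polynomial length: include the index in $y_0$. Also, $f\in\mathcal F_k$ implies $f_+=\max(f,0)\in\mathcal F_{k+1}$: multiply $h$ by a new outermost bit.

To prove membership, order the heads so that $\mathrm{pa}(X_1)\subseteq\dots\subseteq\mathrm{pa}(X_k)$. Let $y_0,\dots,y_{i-1}$ together list values for $\mathrm{pa}(X_i)$, and let $y_k$ list values for all roots. Evaluate the network from $y_k$, setting each $X_i$ to the disjunction of its body and $b_i$. Put $h=0$ if the result disagrees with $y_0,\dots,y_{k-1}$. Otherwise put

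$$h=\mathbb P(y_k)\,(\mathbf 1_{Q\wedge\mathbf E}-\gamma\mathbf 1_{\mathbf E}),$$

scaled by a common denominator.

A policy chooses each $b_i$ as a function of $y_0,\dots,y_{i-1}$. For each policy and each $y_k$, acyclicity leaves exactly one agreeing list. Hence (7) is the scaled maximum of $\mathbb P(Q,\mathbf E)-\gamma\mathbb P(\mathbf E)$, and the answer is YES iff it is positive. It can be evaluated in polynomial space for any number of heads.

For fixed $k$, induction gives $\mathcal F_k\subseteq\mathsf{GapP}^{\mathsf C_k\mathsf P}$. Indeed, by the induction hypothesis and (F4), one query to $\mathsf C_k\mathsf P$ selects the better value of $b_1$. So positivity is in $\mathsf C_{k+1}\mathsf P$.

To prove hardness, we show by induction that the indicator of every $\mathcal L\in\mathsf C_j\mathsf P$ is in $\mathcal F_j$. The case $j=0$ is immediate. Let $\mathcal L\in\mathsf C_{j+1}\mathsf P$, and take $\mathcal L'$ from (F3), with witnesses of length $m\ge1$. Let $f(x)$ count the witnesses, and put $r=2^{m-1}$. Then $f\in\mathcal F_j$ by induction, and

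$$\mathbf 1_{\mathcal L}=(f-r)_+-(f-r-1)_+.$$

The closure properties above do not let us subtract a maximum. We avoid the subtraction by using $\sum_{\tau=0}^{2^m}(f-\tau)_+=f(f+1)/2$, which gives

$$\mathbf 1_{\mathcal L}=(f-r)_++\sum_{\substack{0\le\tau\le2^m\\ \tau\ne r+1}}(f-\tau)_+-\frac{f(f+1)}2.$$

The first two terms are in $\mathcal F_{j+1}$. The number $f(f+1)/2$ counts the pairs $(y,y')$ of witnesses with $y\le y'$. Its negative is the number of all other pairs of $m$-bit strings, minus $4^m$. Those other pairs form a language in $\mathsf C_j\mathsf P$ by (F3). So the last term, with its sign, is in $\mathcal F_j$. This completes the induction.

One more application of (F3) shows that every language in $\mathsf C_{k+1}\mathsf P$ is $\{x:f(x)>0\}$ for some $f\in\mathcal F_k$. Given (7), take fair roots for the $y_i$ and a root $Z$ of probability 0. Represent $b_i$ by a head whose body is the conjunction of $Z$ and the bits of $y_0,\dots,y_{i-1}$. These heads are nested and unconstrained.

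Choose a polynomially bounded $e$ with $|h|<2^e$. Let $e+1$ more fair roots encode an integer $z$, and use definition axioms to make $Q$ true iff $z<2^e+h$. Then $\overline{\mathbb P}(Q)>1/2$ iff $f(x)>0$. With unboundedly many heads and $h=\pm1$, the same network encodes the PSPACE-complete problem in (F2). □

A network with one head is nested. So a single implication with point-valued assessments already gives a $\mathsf{PP}^{\mathsf{PP}}$-complete problem. Also, the two heads in Theorem 5 cannot be reduced to one unless $\mathsf{NEXP}=\mathsf{PP}^{\mathsf{PP}}$.

### 4.3. Related literature: decisions under partial information

The language-based analysis of inference is due to Cozman and Mauá [5,6]. Results for credal networks given by tables can be found in [11,12].

Treating imprecise parameters as decisions is an established idea [1]. Heads behave like decisions in limited memory influence diagrams [9], and nesting plays the role of perfect recall. Teams with different observations are a known source of NEXP-hardness [2,4,14], and NEXP-hardness also arises for probabilistic satisfiability with summation [18]. Given those results, hardness of $\mathsf{UP}(\wedge,\neg)$ is to be expected once policies are recognized, since that language can evaluate a verifier. Theorem 5 has to work in a language that cannot do so, and in which the upper problem is easy.

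Replicating vertices so that maximum independent sets dominate a count is a standard device in the hardness of approximate counting; see [16]. The encoding of a clause by seven parities is also standard.

## 5. The complexity of relational languages

In a relational network, nodes are relations and bodies are function-free first-order formulas. As in [5, Sections 4 and 5], arities are bounded, the domain is listed explicitly, and we take the decoupled semantics obtained by grounding. *Query complexity* refers to a fixed network, with the domain, query, evidence and threshold as input.

Without implications, inference is PSPACE-complete and query complexity is $\mathsf{NP}^{\mathsf{PP}}$-complete [5, Theorems 13 and 14]. With implications, both become NEXP-complete.

**Theorem 9.** *The lower and upper problems for relational networks with implication axioms are in NEXP. There is a fixed network, using only conjunction, universal quantification, point-valued assessments and two implication axioms, with the following property. For positive query and evidence, its upper problem is in P and its lower problem is NEXP-complete.*

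**Proof.** To prove membership, note that there are polynomially many ground atoms and that bodies can be evaluated in exponential time. The proof of Lemma 1 then applies.

The fixed network has fair root relations $Q$ of arity 0, $F,R,S$ of arity 2, and $H,G_1,G_2,G_3$ of arity 3. It also has root relations $T$ and $T'$ of arity 4, with probabilities $3/4$ and $2/3$. Its definitions are

$$\begin{aligned}
W(x)&\Leftrightarrow\forall y:F(x,y),\\
C_i(x,x')&\Leftrightarrow\forall y:G_i(x,x',y)\qquad(i=1,2,3),\\
U(x,y)&\Leftrightarrow W(x)\wedge R(x,y),\\
V(x,y)&\Leftrightarrow W(x)\wedge S(x,y),\\
Z_1(x,y,z,x',y',z')&\Leftrightarrow Q\wedge C_1(x,x')\wedge H(x,y,z)\wedge H(x',y',z'),\\
Z_2(x,y,z,x',y')&\Leftrightarrow Q\wedge C_2(x,x')\wedge H(x,y,z)\wedge U(x',y'),\\
Z_3(x,y,z,x',y')&\Leftrightarrow Q\wedge C_3(x,x')\wedge H(x,y,z)\wedge V(x',y'),\\
Z_4(\mathbf x)&\Leftrightarrow Q\wedge T(\mathbf x)\wedge T'(\mathbf x).
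\end{aligned}$$

Writing $\forall Y$ for the universal closure of a relation $Y$, its implications are

$$X_1\Leftarrow\forall U\wedge\forall Z_1\wedge\forall Z_2\wedge\forall Z_3\wedge\forall Z_4,\qquad X_2\Leftarrow\forall V.$$

Every grounding is a conjunctive network of polynomial size, so Theorem 3 solves the upper problem.

To prove hardness of the lower problem, follow the proof of Theorem 5 with $\ell=5$ and domain $\{1,\dots,N\}$. Number the labels $1,\dots,M$. Besides $X_1$ and $X_2$, the evidence sets these root atoms to 1:

- $F(i,y)$ for $i\le2n$ and $y>3n+1$;
- $F(i,y)$, $R(i,y)$ and $S(i,y)$ for $i>2n$ and all $y$;
- $G_j(x,x',y)$ for all $y$, whenever $(x,x')$ indexes alarms of the $j$th kind in that proof;
- $t$ groundings of $T'$, with $t$ chosen below.

Condition on these root atoms. The atoms $U(i,y)$ and $V(i,y)$ with $i\le2n$ have distribution $\mu$, and the others are constant. The groundings of $Z_1,Z_2,Z_3$ consist of the original alarms and of extra alarms. Each extra alarm contains an atom of some $C_j$ that has probability $2^{-N}$.

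All those atoms are 0 with probability at least $1-3N^22^{-N}\ge1/2$, independently of the observations and the original alarms. So $s(u,v)$ is multiplied by a factor in $[1/2,1]$. The proof of (5) allowed for this factor.

The probability $c_0$ that all alarms equal 1 can only decrease, and it remains an explicit power of $1/2$ that is at least $2^{-7N^3}$. Choose $t$ and $c=3^tc_0$ as before. Then $t\le7N^3\le N^4$, and (4) holds.

The groundings of $Z_4$ serve as boosters. Given $Q=1$, exactly $t$ of them have probability $3/4$ and the others have probability $1/2$. They are all 0 with probability $\kappa=4^{-t}2^{-(N^4-t)}$, and all 1 with probability $3^t\kappa$.

Thus the least posterior odds of $Q$ are $\kappa\rho$, and (5) still holds. These odds are at most $4\kappa c/(\sigma a)$ if the input belongs to $\mathcal L$, and at least $16\kappa c/(\sigma a)$ otherwise. Take the threshold $\gamma$ whose odds are $8\kappa c/(\sigma a)$. □

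## 6. Conclusion

An interval leaves one number unspecified, whereas an implication under the Markov condition can leave exponentially many. We have determined what this freedom costs for each finite set of connectives without dummy arguments. For conjunction with positive query and evidence, the two ends of the same posterior interval behave very differently: one is a product of input numbers, and the other is NEXP-hard to locate even roughly.

The results also tell a language designer which restrictions help. Short bodies and disjunctive bodies keep policies small, while nested parent sets keep inference within polynomial space.

Two questions remain open here. Our conjunctive construction uses definition axioms, and we do not know the complexity when every non-root node has a conjunctive implication. Our relational construction uses relations of arity up to six, and we do not know whether the separation occurs in lightweight description logics.
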